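\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\LTL}{\mathbf{LTL}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\Op}{\mathit{Op}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\suffix}[2]{#1[#2\dots]}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem{open}{Open problem}

\title{A short proof that learning temporal formulas\\ from examples is hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mascle, Fijalkow and Lagarde classified the complexity of finding a smallest formula of linear temporal logic that separates positive from negative finite words, for each of the $32$ fragments generated by eventually, globally, next, conjunction and disjunction. Each fragment is either polynomial or $\NP$-complete, and over a fixed alphabet the hard ones need only two or three letters. We give a short, self-contained proof of the whole classification. The two long parts of the original proof are replaced by counting arguments. For hardness without the next operator, we count the positions of a single word at which a temporal subformula changes its value: each of them costs three nodes. For membership in $\NP$, a structural induction charges each leaf of a formula to a position of a word. The only external result used for the classification is the $\NP$-hardness of hitting set.
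\end{abstract}

\section{Introduction}

In passive learning one receives finitely many words, each labelled positive or negative, and looks for a small description that agrees with the labels. When descriptions are deterministic automata, the problem has been known to be $\NP$-hard since \citet{Gold78}. Here they are formulas of Linear Temporal Logic ($\LTL$) \citep{Pnueli77} over finite words \citep{DGV13}. Tools for learning such formulas rely on SAT solving \citep{NG18} or on enumeration \citep{RRFN22}, among other methods.

\medskip
The first hardness results for this task are due to \citet{FL21}. \citet*{MFL} extended them to a classification of all negation-free fragments built from $\F$, $\G$, $\X$, $\land$ and $\lor$, and theirs is the only proof of it that we know. Two features make the result delicate. The alphabet is fixed, so a reduction cannot give each element of an instance its own letter. The size bound is written in binary, so membership in $\NP$ requires separating formulas of polynomial size inside each fragment.

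\medskip
Related results do not cover these two points. \citet*{BNR25} prove hardness for many more operators, but with the propositions as part of the input and a unary size bound. The general size bounds of \citet{BN25} are exponential. \citet{Fortin23} and \citet*{RWZ26} study the fitting of conjunctive temporal queries, which contain neither $\G$ nor $\lor$.

\medskip
\textbf{Our contributions.}
We reprove the classification, stated as Theorem~\ref{thm:main} below. The simplifications are in three places.
\begin{itemize}
\item Section~\ref{sec:np} proves membership in $\NP$. \citet[Section~4]{MFL} use six propositions. The two longest handle a single Boolean connective, each through its own normal form and two inductions. We keep their idea of covering a word by intervals from left to right, but count leaves instead of nodes. One short induction (Lemma~\ref{lem:cover}) then replaces both propositions.
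\item Section~\ref{sec:next} proves hardness with $\X$. The sample combines the encoding of \citet{FL21} with the periodic padding of \citet[Section~7]{MFL}. We read a hitting set directly off an arbitrary separating formula, without normalising it or eliminating operators and constants.
\item Section~\ref{sec:nonext} proves hardness without $\X$, and contains the main simplification. The sample is a slight variant of that of \citet[Section~8]{MFL}. Their lower bound is an induction over three types of configurations, with cost functions defined from partial hitting set problems. Ours evaluates the formula on one word and counts the positions where a temporal subformula changes its value (Lemma~\ref{lem:breaks}). That the other positions can be deleted is the idea behind the small model property of the logic of $\F$ \citep{ON80,SC85}. We add two observations: these positions cost three nodes each, and they propagate along alternating factors.
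\end{itemize}
The elementary material of Sections~\ref{sec:prelim}, \ref{sec:input} and~\ref{sec:easy} follows \citet{MFL}, and is proved here to keep the argument complete. Section~\ref{sec:approx}, which the classification does not need, recovers their approximation results.

\medskip
\textbf{Summary of results.}
The four items below cover all $32$ fragments.

\begin{theorem}[\citealp{MFL}]\label{thm:main}
Let $\Op\subseteq\set{\F,\G,\X,\land,\lor}$.
\begin{enumerate}
\item The $\LTL(\Op)$ learning problem is in $\NP$, even if the alphabet is part of the input.
\item If $\Op$ contains $\set{\X,\land}$ or $\set{\X,\lor}$, it is $\NP$-complete over $\set{a,b}$.
\item If $\X\notin\Op$ and $\Op$ contains $\set{\F,\land}$ or $\set{\G,\lor}$, it is $\NP$-complete over $\set{a,b,c}$. It stays $\NP$-hard if negated letters or negation are allowed.
\item If $\Op$ contains none of these four pairs, a smallest separating formula can be computed in polynomial time over every fixed alphabet. This remains so if the alphabet is part of the input, except for $\Op=\set{\F,\lor}$, where the problem becomes $\NP$-complete.
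\end{enumerate}
\end{theorem}

Item~1 is Theorem~\ref{thm:np}. Given item~1, items~2 and~3 follow from Theorems~\ref{thm:next} and~\ref{thm:nonext}, and item~4 from Theorems~\ref{thm:input} and~\ref{thm:easy}.

\section{Preliminaries}\label{sec:prelim}

Words are finite and non-empty, over a finite alphabet $\Sigma$. A word $w$ has positions $1,\dots,|w|$. Its letter at position $p$ is $w(p)$, and its suffix starting there is $\suffix{w}{p}$.

\paragraph*{Syntax and semantics.}
The formulas of $\LTL(\Op)$ are generated from the letters by the operators in $\Op$. At position $p$ of $w$, the Boolean connectives have their usual meaning, and
\begin{itemize}
\item a letter $e$ holds if $w(p)=e$;
\item $\X\phi$ holds if $p<|w|$ and $\phi$ holds at $p+1$;
\item $\F\phi$ holds if $\phi$ holds somewhere in $[p,|w|]$, and $\G\phi$ holds if $\phi$ holds everywhere in $[p,|w|]$.
\end{itemize}
We write $w,p\models\phi$ when $\phi$ holds at $p$; this depends only on $\suffix{w}{p}$. The word $w$ \emph{satisfies} $\phi$ if $w,1\models\phi$, and $\phi$ \emph{implies} $\psi$ if every word satisfying $\phi$ satisfies $\psi$. All five operators are monotone with respect to implication. The \emph{size} $|\phi|$ counts the nodes of the syntax tree. A formula with $t$ leaves has $t-1$ binary nodes.

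Formulas have no negation unless we say otherwise. The lower bounds of Sections~\ref{sec:next} and~\ref{sec:nonext} allow negations anywhere and do not count them in the size. They therefore apply both to negated letters and to a negation operator.

\paragraph*{The learning problem.}
A \emph{sample} is a pair $(P,N)$ of non-empty finite sets of words, called positive and negative. A formula \emph{separates} it if all positive words and no negative word satisfy the formula. Given a sample and an integer in binary, the \emph{$\LTL(\Op)$ learning problem} asks whether some separating formula of $\LTL(\Op)$ has size at most this integer. We write $\ell$ for the largest length of a word in the sample. Testing whether a given formula separates takes polynomial time, by evaluating its subformulas at all positions.

\paragraph*{Hitting sets.}
An instance of the hitting set problem consists of non-empty sets $T_1,\dots,T_n\subseteq[1,m]$, with $n\ge1$, and an integer $k\in[1,m]$. A \emph{hitting set} is a subset of $[1,m]$ that meets every $T_i$, and $h$ always denotes the least size of one. Deciding whether $h\le k$ is $\NP$-hard \citep{Karp72}.

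Both of our reductions over a fixed alphabet set $T_0=\emptyset$ and build a word $w_i$ from each $T_i$, for $i\in[0,n]$. A formula \emph{isolates} $w_0$ if its truth value on each of $w_1,\dots,w_n$ differs from its truth value on $w_0$. A lower bound for such formulas serves two samples at once: the one where $w_0$ is the only positive word, and the one where it is the only negative word.

\subsection*{Chains, stuttering, and unary operators}

For a sequence of formulas $\alpha_1\cdots\alpha_r$, define the \emph{chains}
\[
\Phi(\alpha_1\cdots\alpha_r)=\F(\alpha_1\land\F(\alpha_2\land\dots\land\F\alpha_r)),\qquad
\Gamma(\alpha_1\cdots\alpha_r)=\G(\alpha_1\lor\G(\alpha_2\lor\dots\lor\G\alpha_r)).
\]
These are the fatterns and the $\G$-chains of \citet{MFL}. Both have size $2r-1+\sum_i|\alpha_i|$. A word is \emph{non-repeating} if adjacent letters always differ, and \emph{subword} means subsequence.

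\begin{fact}\label{fact:chains}
For a non-repeating word $x$, the words satisfying $\Phi(x)$ are those having $x$ as a subword. If each $\alpha_i$ is the disjunction of a set $S_i$ of letters, the words satisfying $\Gamma(\alpha_1\cdots\alpha_r)$ are the non-empty words of $S_1^*\cdots S_r^*$.
\end{fact}

\begin{proof}
The formula $\Phi(x)$ asks for positions $p_1\le p_2\le\cdots$ carrying the letters of $x$, and they are distinct because adjacent letters of $x$ differ. For $\Gamma$ we use induction on $r$, the case $r=1$ being clear. A $\G$-formula that holds at a position holds at all later ones. So $w$ satisfies the chain exactly when removing its longest prefix in $S_1^*$ leaves either nothing or a word satisfying $\Gamma(\alpha_2\cdots\alpha_r)$. As $S_2^*\cdots S_r^*$ is closed under suffixes, this means $w\in S_1^*\cdots S_r^*$.
\end{proof}

The first item of the next lemma is the classical stutter invariance \citep{Lamport83,PW97}.

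\begin{lemma}\label{lem:stutter}
Let $u$ have length $r$, and let $v=u(1)^{k_1}\cdots u(r)^{k_r}$ with all $k_i\ge1$.
\begin{enumerate}
\item The words $u$ and $v$ satisfy the same formulas without $\X$, even with negation.
\item If $k_i=1$ for all $i<r$, then $v$ satisfies every negation-free formula that $u$ satisfies.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ send each position of $v$ to the position of $u$ that it copies. It preserves letters and maps $[q,|v|]$ onto $[f(q),r]$. Hence, by induction on a formula $\phi$ without $\X$, we have $u,f(q)\models\phi$ if and only if $v,q\models\phi$. For item~2 the same induction gives the left-to-right implication, with one more case: if $u,f(q)\models\X\psi$, then $f(q)<r$, so $f(q+1)=f(q)+1$ and $v,q+1\models\psi$.
\end{proof}

Let $U_\ell$ be the set of strings of unary operators consisting of $\G\X$ and of $\X^i$, $\X^i\F$, $\X^i\G$, $\X^i\F\G$ for $0\le i\le\ell$.

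\begin{lemma}\label{lem:unary}
For every string $\pi$ of unary operators there is $\pi'\in U_\ell$, no longer than $\pi$ and using only operators of $\pi$, such that $\pi\phi$ and $\pi'\phi$ agree on all words of length at most $\ell$, for every $\phi$.
\end{lemma}

\begin{proof}
Apply the rules $\F\F\to\F$, $\G\G\to\G$, $\F\X\to\X\F$ and $\G\F\to\F\G$ as long as possible. They preserve the meaning (both sides of the last rule evaluate their argument at the last position). The process stops, as each step shortens the string or decreases it lexicographically for $\X<\F<\G$. If the result contains $\G\X$, then $\pi\phi$ is unsatisfiable, and so is $\G\X\phi$. Otherwise the result is $\X^i$, $\X^i\F$, $\X^i\G$ or $\X^i\F\G$. If $i>\ell$ we lower $i$ to $\ell$; both versions are false on words of length at most $\ell$.
\end{proof}

\section{NP-hardness for an unbounded alphabet}\label{sec:input}

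The fragment $\LTL(\F,\lor)$ is the only one whose hardness requires a growing alphabet.

\begin{theorem}\label{thm:input}
With the alphabet as part of the input, learning $\LTL(\F,\lor)$ is $\NP$-hard.
\end{theorem}

\begin{proof}
Over the alphabet $[0,m]$, take for each $i\in[1,n]$ a positive word listing the elements of $T_i$, and take the one-letter negative word $0$. A hitting set $H$ gives the separating formula $\F\bigvee_{j\in H}j$, of size $2|H|$. Conversely, a word can satisfy a formula of $\LTL(\F,\lor)$ only if they share a letter. So the non-zero letters of a separating formula form a hitting set, and the formula has size at least $2h-1$. Thus $h\le k$ if and only if some separating formula has size at most $2k$.
\end{proof}

\section{Membership in NP: counting leaves}\label{sec:np}

This section shows that a sample separable in a fragment has a separating formula of polynomial size in that fragment. Such a formula can be guessed and checked, whatever the size bound in the input.

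\begin{theorem}\label{thm:np}
If a sample with at most $n$ positive and at most $n$ negative words is separated by a formula of $\LTL(\Op)$, then it is separated by one of size at most $4n^2\ell(\ell+3)$. Hence the $\LTL(\Op)$ learning problem is in $\NP$, even if the alphabet is part of the input.
\end{theorem}

Lemma~\ref{lem:unary} controls the unary operators, so the task is to bound the number of leaves. With a single connective, one leaf per position is enough.

\begin{lemma}\label{lem:cover}
Let $\phi\in\LTL(\Op)$ and let $p$ be a position of a word $w$.
\begin{enumerate}
\item Assume $\lor\in\Op$ and $\land\notin\Op$. If $\phi$ holds at $p$, there are an interval $I=[p,p']$ of positions of $w$ and a formula $\phi'\in\LTL(\Op)$ with at most $|I|$ leaves that holds throughout $I$ and implies $\phi$.
\item Assume $\land\in\Op$ and $\lor\notin\Op$. If $\phi$ fails at $p$, there are an interval $I=[p,p']$ of positions of $w$ and a formula $\phi'\in\LTL(\Op)$ with at most $|I|$ leaves that fails throughout $I$ and is implied by $\phi$.
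\end{enumerate}
\end{lemma}

\begin{proof}
We prove item~1 by induction on $\phi$, for all $p$ at once.
\begin{itemize}
\item If $\phi$ is a letter, take $\phi$ and $[p,p]$.
\item If $\phi$ is a disjunction, apply the induction hypothesis to a disjunct that holds at $p$.
\item If $\phi=\X\theta$, the hypothesis at $p+1$ gives $\theta'$ and $[p+1,q]$. Take $\X\theta'$ and $[p,q-1]$.
\item If $\phi=\F\theta$, then $\theta$ holds at some $q\ge p$, where the hypothesis gives $\theta'$ and $[q,q']$. Take $\F\theta'$ and $[p,q']$.
\item If $\phi=\G\theta$, apply the hypothesis to $\theta$ at $p$, then at the first position after the interval obtained, and so on. This partitions $I=[p,|w|]$ into intervals $I_1,\dots,I_r$, with formulas $\theta_1,\dots,\theta_r$. The formula $\G(\theta_1\lor\dots\lor\theta_r)$ holds throughout $I$, implies $\G\theta$, and has at most $\sum_j|I_j|=|I|$ leaves.
\end{itemize}
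For item~2, exchange ``holds'' with ``fails'', $\lor$ with $\land$ and $\F$ with $\G$, and reverse the implications. One situation is new, namely $\phi=\X\theta$ with $p=|w|$. There we take $I=[p,p]$ and obtain $\phi'$ by replacing every conjunction in $\phi$ by its left argument. This formula has one leaf, is implied by $\phi$, and fails at $p$ because it starts with $\X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Let $\phi\in\LTL(\Op)$ separate $(P,N)$. It suffices to find a separating formula of $\LTL(\Op)$ with $t\le2n^2\ell$ leaves. Indeed, Lemma~\ref{lem:unary} shortens the string of unary operators above each of its $2t-1$ leaves and binary nodes to length at most $\ell+2$, which gives size at most $(2t-1)(\ell+3)$.

\emph{At most one connective.} If $\Op$ has no connective, $\phi$ has one leaf. If its only connective is $\lor$, apply Lemma~\ref{lem:cover} at the first position of each positive word and take the disjunction of the results. If it is $\land$, do the same with the negative words and take the conjunction. In both cases we get a separating formula with at most $n\ell$ leaves.

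\emph{Both connectives.} For each $u\in P$ and $v\in N$ we find a formula $\chi_{u,v}\in\LTL(\Op)$ with at most $2\ell$ leaves that is true on $u$ and false on $v$. Then $\bigvee_{u}\bigwedge_{v}\chi_{u,v}$ is as required.
\begin{itemize}
\item Suppose $\G\notin\Op$. As $\X$, $\F$ and $\land$ distribute over $\lor$, the formula $\phi$ is equivalent to a disjunction of formulas of $\LTL(\Op\setminus\set{\lor})$. One of them separates $(\set{u},\set{v})$, and the case of one connective gives $\chi_{u,v}$. The case $\F\notin\Op$ is symmetric, since $\X$, $\G$ and $\lor$ distribute over $\land$.
\item Suppose $\F,\G,\X\in\Op$, and let $r=|u|$. Take $\chi_{u,v}=\X^{r-1}\G u(r)\land\bigwedge_{p<r}\X^{p-1}u(p)$. It defines $u\,u(r)^*$, so it implies $\phi$ by Lemma~\ref{lem:stutter}(2), and is false on $v$.
\item Suppose $\F,\G\in\Op$ and $\X\notin\Op$. Let $x$ be the non-repeating word, of length $r$ say, such that $u\in x(1)^+\cdots x(r)^+$. By Fact~\ref{fact:chains}, $\chi_{u,v}=\Phi(x)\land\Gamma(x)$ defines this language. So it implies $\phi$ by Lemma~\ref{lem:stutter}(1), and is false on $v$.\qedhere
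\end{itemize}
\end{proof}

\section{Easy fragments}\label{sec:easy}

The sets of operators containing none of $\set{\X,\land}$, $\set{\X,\lor}$, $\set{\F,\land}$, $\set{\G,\lor}$ are the subsets of $\set{\F,\G,\X}$ and the five sets $\set{\land}$, $\set{\G,\land}$, $\set{\lor}$, $\set{\land,\lor}$, $\set{\F,\lor}$.

\begin{theorem}\label{thm:easy}
For each of these sets $\Op$, a polynomial-time algorithm returns a smallest separating formula of $\LTL(\Op)$, or reports that none exists. The alphabet may be part of the input unless $\Op=\set{\F,\lor}$.
\end{theorem}

\begin{proof}
In each case we test a polynomial list of candidates, which contains a smallest separating formula if there is one.
\begin{itemize}
\item For $\Op\subseteq\set{\F,\G,\X}$, the candidates are the formulas $\pi e$ of the fragment with $\pi\in U_\ell$ and $e\in\Sigma$, by Lemma~\ref{lem:unary}.
\item For $\set{\land}$ and $\set{\G,\land}$, distributing $\G$ over $\land$ turns a formula into a conjunction of terms $e$ and $\G e$. If it is satisfiable, all terms have the same letter. So the candidates are the letters $e$ and, if $\G\in\Op$, the formulas $\G e$.
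\item For $\set{\lor}$ and $\set{\land,\lor}$, a formula reads only the first letter of a word, and is false if that letter does not occur in the formula. Let $A$ be the set of first letters of positive words. If a separating formula exists, it contains all letters of $A$, and no negative word starts with one of them. So $\bigvee_{e\in A}e$ is the only candidate needed.
\item For $\set{\F,\lor}$, distributing $\F$ over $\lor$ turns a formula into a disjunction of terms $e$ and $\F e$. There are thus at most $4^{|\Sigma|}$ formulas up to equivalence. For fixed $\Sigma$, a smallest member of each class gives a fixed list of candidates.\qedhere
\end{itemize}
\end{proof}

\section{Hardness with the next operator}\label{sec:next}

In this section the words of the sample are suffixes of one long periodic word, and all start in its first period. The operators $\F$ and $\G$ cannot tell them apart, so a separating formula has to spend a leaf on each position that it inspects.

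\begin{theorem}\label{thm:next}
If $\Op$ contains $\set{\X,\land}$ or $\set{\X,\lor}$, learning $\LTL(\Op)$ is $\NP$-hard over $\set{a,b}$.
\end{theorem}

We use a form of the folklore fact that a formula cannot count more repetitions than its size.

\begin{lemma}\label{lem:periodic}
In a word $z^D$, a formula $\F\psi$ or $\G\psi$ of size at most $D$, possibly with negations, has the same value at all positions of $[1,|z|]$.
\end{lemma}

\begin{proof}
Let $d=|z|$ and $R(\psi)=(D-|\psi|)d$. We show for every formula $\psi$ that
\begin{enumerate}
\item[(i)] $\psi$ has the same value at $p$ and $p+d$ whenever $1\le p\le R(\psi)$;
\item[(ii)] $\F\psi$ and $\G\psi$ are constant on $[1,R(\psi)]$.
\end{enumerate}
By (i), neither the last position where $\psi$ holds nor the last position where it fails can lie in $[1,R(\psi)]$. So (i) implies (ii). We prove (i) by structural induction; letters and Boolean connectives are immediate. If $\psi$ is $\X\theta$, $\F\theta$ or $\G\theta$, then $p+d\le R(\theta)$. We apply (i) to $\theta$ at $p+1$ in the first case, and (ii) to $\theta$ in the other two. The lemma follows from (ii), since $|\psi|<D$ gives $R(\psi)\ge d$.
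\end{proof}

Take an instance of hitting set. We may assume $T_n=\set{m}$, by adding a new element and its singleton and increasing $k$ by one. Then every hitting set contains $m$. Let $D=3m$, and for $i\in[0,n]$ let $x_i$ be the word of length $D$ with $b$ at the positions in $T_i$ and $a$ elsewhere. Define
\[
z=x_0x_1\cdots x_n\qquad\text{and}\qquad w_i=x_ix_{i+1}\cdots x_n\,z^{D-1}.
\]
Each $w_i$ is a suffix of $w_0=z^D$ whose first $D$ positions lie in the first copy of $z$.

\begin{proposition}\label{prop:next}
From any formula $\phi$ that isolates $w_0$, possibly with negations, one can compute in polynomial time a hitting set $H$ with $|\phi|\ge m+2|H|-2$.
\end{proposition}

\begin{proof}
If $|\phi|>D$, take $H=[1,m]$. Otherwise, call \emph{probe} an occurrence in $\phi$ of a letter, of an $\F$-formula or of a $\G$-formula that is not in the scope of any $\F$ or $\G$. Its \emph{offset} is one plus the number of operators $\X$ above it, and is at most $D$. The formula $\phi$ is built from its probes by $\X$ and Boolean connectives, and $|w_i|\ge D$. So its value on $w_i$ is a Boolean function, the same for all $i$, of the values of the probes, each read in $w_i$ at its offset.

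By Lemma~\ref{lem:periodic}, the value of an $\F$- or $\G$-probe does not depend on $i$. Let $H$ be the set of offsets in $[1,m]$ of the letter probes. If $H\cap T_i=\emptyset$, every letter probe reads $a$ in both $w_0$ and $w_i$, so $\phi$ has the same value on these words. Hence $H$ is a hitting set. In particular $m\in H$, so $\phi$ has at least $m-1$ nodes $\X$. It also has at least $|H|$ leaves and $|H|-1$ binary nodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:next}]
Let $p_1<\dots<p_h=m$ be a smallest hitting set. The formula
\begin{equation}\label{eq:pattern}
\X^{p_1-1}\bigl(a\land\X^{p_2-p_1}(a\land\dots\land\X^{p_h-p_{h-1}}a)\bigr)
\end{equation}
has size $m+2h-2$, and is true on $w_0$ and false on $w_1,\dots,w_n$. Replacing $a$ by $b$ and $\land$ by $\lor$ reverses these truth values. We make $w_0$ the only positive word if $\land\in\Op$, and the only negative word otherwise. By Proposition~\ref{prop:next}, the least size of a separating formula of $\LTL(\Op)$ is exactly $m+2h-2$. It is at most $m+2k-2$ if and only if $h\le k$.
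\end{proof}

\section{Hardness without the next operator}\label{sec:nonext}

We now treat the remaining hard fragments. We first describe how a formula without $\X$ behaves on a single word, and then apply this description to a word made of long alternating blocks.

\begin{theorem}\label{thm:nonext}
If $\X\notin\Op$ and $\Op$ contains $\set{\F,\land}$ or $\set{\G,\lor}$, learning $\LTL(\Op)$ is $\NP$-hard over $\set{a,b,c}$, also when negated letters or negation are allowed.
\end{theorem}

\subsection*{Breaks}

Fix a formula $\phi$ without $\X$, possibly with negations. Its \emph{temporal} subformulas are those of the form $\F\theta$ or $\G\theta$. Write $y\approx y'$ if the words $y$ and $y'$ satisfy the same temporal subformulas of $\phi$. For every letter $e$,
\begin{equation}\label{eq:prepend}
y\approx y'\quad\Longrightarrow\quad ey\text{ and }ey'\text{ satisfy the same subformulas of }\phi.
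\end{equation}
This follows by induction on the subformula: $ey$ satisfies $\F\theta$ exactly when $ey$ satisfies $\theta$ or $y$ satisfies $\F\theta$, and likewise for $\G$ with ``and''.

A position $p<|w|$ is a \emph{break} of $w$ if $\suffix{w}{p}\not\approx\suffix{w}{p+1}$, that is, if some temporal subformula changes its value between $p$ and $p+1$.

\begin{lemma}\label{lem:breaks}
Let $w$ be a word.
\begin{enumerate}
\item If $w$ has $t$ breaks, then $|\phi|\ge3t-1$.
\item Deleting from $w$ any set of positions in $[2,|w|-1]$ that are not breaks does not change the truth value of $\phi$.
\item If $p\le|w|-2$ is a break and $w(p)=w(p+2)$, then $p+1$ is a break.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For each break $p$, choose a lowest node $\tau_p$ of the syntax tree that is temporal and changes its value between $p$ and $p+1$. An $\F$- or $\G$-formula changes its value at most once along a word, so the nodes $\tau_p$ are distinct. The argument $\theta$ of $\tau_p$ also changes between $p$ and $p+1$, because $p$ is the last position where $\theta$ holds (for $\F$) or fails (for $\G$). By the choice of $\tau_p$, no temporal subformula of $\theta$ changes there. So $\theta$ is not a Boolean combination of temporal formulas alone: it has a leaf whose nearest temporal ancestor is $\tau_p$. This gives $t$ temporal nodes and $t$ distinct leaves, hence also at least $t-1$ binary nodes.

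(2) Let $y_p=\suffix{w}{p}$, and let $y'_p$ be what remains of $y_p$ after the deletion. We show $y'_p\approx y_p$ by downward induction on $p$; the two words are equal for $p=|w|$. If $p<|w|$ is deleted, then $y'_p=y'_{p+1}\approx y_{p+1}\approx y_p$. If it is kept, then by~\eqref{eq:prepend} the words $y'_p=w(p)\,y'_{p+1}$ and $y_p=w(p)\,y_{p+1}$ agree on all subformulas of $\phi$. Position $1$ is kept, so $y'_1$ and $w$ agree on $\phi$.

(3) Let $e=w(p)=w(p+2)$, and suppose that $y_{p+1}\approx y_{p+2}$. Using in turn~\eqref{eq:prepend}, Lemma~\ref{lem:stutter}(1) and this assumption, we get
\[
y_p=e\,y_{p+1}\approx e\,y_{p+2}\approx y_{p+2}\approx y_{p+1}.
\]
So $p$ is not a break.
\end{proof}

\subsection*{The reduction}

Take an instance of hitting set and let $L=4m^2$. Let $B=abab\cdots$ be the alternating word of length $L+1$, and let $B'$ be $B$ without its first letter. For $i\in[0,n]$ define
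\[
w_i=c\,B_{i,1}\,c\,B_{i,2}\cdots c\,B_{i,m},\qquad\text{where}\quad
B_{i,j}=\begin{cases}B'&\text{if }j\in T_i,\\ B&\text{otherwise.}\end{cases}
\]
We call $B_{i,j}$ the $j$-th \emph{block} of $w_i$. Thus $w_0=(cB)^m$, and $w_i$ is obtained from $w_0$ by deleting the first position of each block $j\in T_i$.

\begin{example}
For $m=3$, $T_1=\set{1,2}$ and $T_2=\set{2,3}$, and with $L$ lowered to $3$ for display,
\[
w_0=c\,abab\,c\,abab\,c\,abab,\qquad w_1=c\,bab\,c\,bab\,c\,abab,\qquad w_2=c\,abab\,c\,bab\,c\,bab.
\]
\end{example}

\begin{claim}\label{claim:upper}
Some formula of $\LTL(\F,\land)$ is true on $w_0$ and false on $w_1,\dots,w_n$, and some formula of $\LTL(\G,\lor)$ is false on $w_0$ and true on $w_1,\dots,w_n$, both of size less than $(3L+8m)h$.
\end{claim}

\begin{proof}
Write $\delta$ for the formula $a\lor b$. For $j\in[1,m]$ consider the chains
\[
\phi_j=\Phi\bigl((ca)^{j-1}\,cB\,(ca)^{m-j}\bigr)\qquad\text{and}\qquad
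\psi_j=\Gamma\bigl((c\delta)^{j-1}\,cB'\,(c\delta)^{m-j}\bigr),
\]
of sizes $3L+6m-1$ and $3L+8m-6$. We evaluate them with Fact~\ref{fact:chains}. Each chain has $m$ entries $c$, and $w_i$ has exactly $m$ letters $c$, no two of them adjacent. So in both cases the letters $c$ of $w_i$ must be matched one-to-one, in order, with those of the chain. The blocks other than the $j$-th impose no condition, since they contain an $a$ and belong to $\set{a,b}^*$.

It follows that $w_i$ satisfies $\phi_j$ exactly when $B$ is a subword of $B_{i,j}$, that is, when $j\notin T_i$. It satisfies $\psi_j$ exactly when $B_{i,j}\in B'(1)^*\cdots B'(L)^*$. This language contains $B'$ but no non-repeating word of length $L+1$, so the condition is $j\in T_i$. For a smallest hitting set $H$, the formulas $\bigwedge_{j\in H}\phi_j$ and $\bigvee_{j\in H}\psi_j$ are therefore as claimed.
\end{proof}

\begin{proposition}\label{prop:nonext}
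From any formula $\phi$ without $\X$ that isolates $w_0$, possibly with negations, one can compute in polynomial time a hitting set $H$ with $|\phi|\ge3L|H|-1$.
\end{proposition}

\begin{proof}
Let $H$ be the set of $j$ such that the first position of the $j$-th block of $w_0$ is a break. If $H\cap T_i=\emptyset$, then $\phi$ has the same value on $w_0$ and $w_i$ by Lemma~\ref{lem:breaks}(2). Hence $H$ is a hitting set. Blocks are alternating, so repeated use of Lemma~\ref{lem:breaks}(3) shows that the first $L$ positions of each block $j\in H$ are breaks. Thus $w_0$ has at least $L|H|$ breaks, and Lemma~\ref{lem:breaks}(1) gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonext}]
We make $w_0$ the only positive word if $\set{\F,\land}\subseteq\Op$, and the only negative word otherwise. The size bound is $K=(3L+8m)k$. If $h\le k$, Claim~\ref{claim:upper} gives a separating formula of $\LTL(\Op)$ of size at most $K$. If $h>k$, then by Proposition~\ref{prop:nonext} every separating formula, with or without negations, has size at least
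\[
3L(k+1)-1=3Lk+12m^2-1>3Lk+8mk=K,
\]
because $k\le m$. The sample is computable in polynomial time.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Consequences for approximation}\label{sec:approx}

A \emph{$\rho$-approximation} is a polynomial-time algorithm that, on every separable sample, returns a separating formula at most $\rho$ times larger than a smallest one. Since Propositions~\ref{prop:next} and~\ref{prop:nonext} construct hitting sets, they transfer two known results, both of which assume $\PT\ne\NP$. First, for some $\eta>0$, minimum vertex cover in cubic graphs cannot be approximated in polynomial time within $1+\eta$ \citep{AK00,ALMSS98}. Second, for every $\varepsilon>0$, minimum hitting set with $n$ sets cannot be approximated in polynomial time within $(1-\varepsilon)\ln n$ \citep{DS14}.

\begin{theorem}\label{thm:approx}
\hfill
\begin{enumerate}
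\item There is a $3$-approximation for $\LTL(\X,\land)$, and a $(2|\Sigma|+1)$-approximation for $\LTL(\X,\lor)$.
\item Unless $\PT=\NP$, for some $\varepsilon>0$ no fragment of Theorem~\ref{thm:next} has a $(1+\varepsilon)$-approximation over $\set{a,b}$.
\item Unless $\PT=\NP$, for every $\varepsilon>0$ no fragment of Theorem~\ref{thm:nonext} has a $(1-\varepsilon)\ln n$-approximation over $\set{a,b,c}$, on samples of $n+1$ words.
\end{enumerate}
\end{theorem}

\citet{MFL} state item~1, item~2 for $\LTL(\X,\land)$ and $\LTL(\X,\lor)$, and item~3 for $\LTL(\F,\land)$ over an unbounded alphabet. The deductions below follow theirs.

\begin{proof}
(1) For $t\in[1,\ell]$, let $\theta_t$ be the conjunction of the terms $\X^ie$, with $i<t$ and $e\in\Sigma$, that hold on all positive words, if there are any. There is at most one term for each $i$, so nesting as in~\eqref{eq:pattern} gives $|\theta_t|<3t$. A separating formula of $\LTL(\X,\land)$ of size $s$ is equivalent to a conjunction of terms of $\theta_{\min(s,\ell)}$, which therefore separates too. We return the first $\theta_t$ that separates. For $\LTL(\X,\lor)$ we use instead the disjunction of the terms with $i<t$ that fail on all negative words, of size less than $(2|\Sigma|+1)t$ after nesting. Terms with $i\ge\ell$ fail on the whole sample and can be ignored.

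(2) Take as sets the edges of a cubic graph with $r$ vertices, whose smallest vertex cover has size $g\ge r/2$. After the singleton is added, $m=r+1$ and $h=g+1$, so the optimal formula size is $r+2g+1\le5g$. From the output of a $(1+\varepsilon)$-approximation, Proposition~\ref{prop:next} yields $H$ with $2(|H|-h)\le5\varepsilon g$. Then $H\setminus\set{m}$ is a vertex cover of size at most $(1+5\varepsilon/2)g$. Take $\varepsilon=2\eta/5$.

(3) From the output of a $\rho$-approximation, Claim~\ref{claim:upper} and Proposition~\ref{prop:nonext} yield a hitting set $H$ with $3L|H|\le\rho(3L+8m)h$, that is, $|H|\le\rho(1+\frac{2}{3m})h$. For $\rho=(1-\varepsilon)\ln n$ and $m\ge2/\varepsilon$, this is at most $(1-\varepsilon/2)h\ln n$. Instances with smaller $m$ are solved by exhaustive search.
\end{proof}

\section{Perspectives and open problems}

Both lower bounds rest on one property of $\F\theta$ and $\G\theta$: their values along a word are determined by the last position where $\theta$ holds or fails. An until formula can change its value many times along a word, so our arguments do not apply to it. They leave untouched the following question of \citet{MFL}.

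\begin{open}
Does the learning problem over a fixed alphabet remain $\NP$-complete when until is added to $\F$, $\G$, $\X$, $\land$ and $\lor$?
\end{open}

\end{document}
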